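# BORROWING ACROSS LEVELS IN ORDER-PRESERVING ESTIMATION OF A CONDITIONAL DISTRIBUTION FUNCTION AT AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

**Short title.** Borrowing Across Levels.

## Abstract

A conditional distribution function is often estimated by smoothing the indicators $I(Z_i\le t)$ against a covariate, level by level, and then restoring monotonicity in $t$. The correction makes the estimate at one level depend on the data at others. We determine how much of this dependence is needed at an endpoint of the support of a scalar covariate. We assume bounded slope and Hölder smoothness $\beta>1$ in the covariate, require monotonicity for every sample, and specify in advance which levels each estimate may consult.

For a fixed number $m$ of levels, whose regression curves may touch, the optimal rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if every level consults itself and its ancestors in some binary search tree. Otherwise no estimator improves on the rate $n^{-1/3}$. Even when $m$ grows with $n$, the optimal rate is attainable with $\lceil\log_2(m+1)\rceil$ levels per estimate. With fewer, no estimator asymptotically improves on the worst-case margin of error of a Nadaraya-Watson estimator.

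For a continuum of levels, with conditional density bounded below, we find the order of the minimax mean squared error among estimators that consult only levels within distance $r$. Its exponent varies continuously when $r$ is of order $(n^{-1}\log n)^{1/3}$, and becomes optimal at an explicit threshold. A clipped running median attains the bound.

**Key words:** Binary search tree, boundary effect, distribution regression, local polynomial estimator, minimax risk, monotonicity, running median.

## 1. Introduction

*1.1. The problem of borrowing across levels.* Let $(X_i,Z_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i\in[0,1]$, and put $Y_{ti}=I(Z_i\le t)$. Each level $t$ gives a regression data set $\mathcal X_t=\{(X_i,Y_{ti})\}$ with mean function $F(t|x)=P(Z\le t\mid X=x)$. We consider estimation of the endpoint values $\theta_t=F(t|0)$. An estimator is *order-preserving* if $\hat\theta_s\le\hat\theta_t$ for all $s<t$ and every sample.

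Hall and Müller (2003) exposed a conflict between order and accuracy at an endpoint. Linear kernel-type smoothers that preserve order have bias of the order of the bandwidth, which leads to the rate $n^{-1/3}$. Local linear smoothers attain $n^{-2/5}$, but violate the order with probability tending to one. Hall and Müller resolved the conflict with an estimator which, at the endpoint itself, is the running maximum of the local linear estimates.

That estimator differs from an ordinary smoother in two ways. It is nonlinear, and its value at level $t$ uses all the data sets $\mathcal X_s$ with $s\le t$. We ask how much of the second feature is necessary. Which other levels must an estimate consult, how many, and how far away? These questions have practical content, since each level consulted typically means another regression to fit. Also, an estimate that consults only $[t-r,t+r]$ can be computed from responses censored outside that window.

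*1.2. Existing methods and related work.* Level-by-level estimators include the local logistic and adjusted Nadaraya-Watson methods of Hall, Wolff and Yao (1999). The first need not preserve order, and the second has nonnegative weights. Other methods correct a preliminary estimator, by rearrangement (Dette and Volgushev, 2008; Chernozhukov, Fernández-Val and Galichon, 2009), by a normalized running maximum (Das and Politis, 2020), or by isotonic projection (Westling, van der Laan and Carone, 2020). These show that order costs nothing in rate when borrowing is unrestricted. We know of no minimax theory for restricted borrowing.

Westling et al. (2020, Lemma 2) show, under an equicontinuity condition and for a target with slope bounded below, that violations of order occur only over distances of smaller order than the estimation error. This suggests that a window of width $o(n^{-2/5})$ should suffice to repair a local linear estimator. We shall see that it does not, if order is to be guaranteed.

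The closest ideas come from computer science. The local filters of Saks and Seshadhri (2010), which build on Ailon et al. (2008), return one entry of a monotonized array after few lookups. Bhattacharyya et al. (2012) obtain lower bounds for such filters from transitive-closure spanners, in which each comparable pair shares an intermediate point. Awasthi et al. (2012) allow additive error. The use of shared intermediate levels, and the logarithmic count given by a balanced tree, belong to this literature. Its lower bounds do not apply here, because our estimators see whole data sets, these are always ordered, and accuracy is required only in a statistical sense. The case of no borrowing has a deterministic analogue in the first-order accuracy of monotone difference schemes (Harten, Hyman and Lax, 1976).

*1.3. Summary of results.* For finitely many levels, with curves allowed to touch, Theorem 3.1 characterizes the fixed patterns of borrowing that permit the optimal rate. Theorem 3.2 shows that $K$ levels per estimate suffice for $m\le 2^K-1$ levels. Once $m\ge2^K$, they give asymptotically the same margin of error as a single level.

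Theorem 3.3 treats a continuum of levels. To illustrate it, take $\beta=2$, let $|\partial F/\partial x|\le L$, let the conditional density be at least $\lambda$ around the levels of interest, and let $f$ be the design density. If estimates may consult levels within distance $r$, where $(\lambda r)^3=\rho L\log n/\{f(0)n\}$, then the minimax mean squared error is
$$n^{-\min\{2(1+\rho)/3,\;4/5\}+o(1)}.$$
Thus the local linear rate becomes available at $\rho=1/5$. All our lower bounds cover nonlinear estimators.

## 2. Methodology

A *pattern* $S$ assigns to each level $t$ a nonrandom set $S_t$ of levels. An estimator *has pattern $S$* if each $\hat\theta_t$ is a measurable function of the design and the data sets $\mathcal X_v$, $v\in S_t$. The function may vary with $t$. When $S_t=[t-r,t+r]$ we say that the estimator has *reach $r$*.

Both our constructions start from a pilot estimator $\tilde\theta_t$ computed from $\mathcal X_t$ alone, such as a local polynomial estimator. Write $D=\sup_t|\tilde\theta_t-\theta_t|$.

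Suppose first that the levels are $1,\dots,m$. A *hub* of an interval $I$ of levels is a level $v\in I$ that belongs to $S_u$ for every $u\in I$. We say that $S$ *has hubs* if every nonempty interval has one.

This holds if and only if there is a binary search tree on $\{1,\dots,m\}$ such that each $S_t$ contains $t$ and its ancestors. Indeed, given hubs, take a hub of the whole set as the root and continue recursively on each side. Conversely, in a search tree the shallowest node of an interval is an ancestor of all its other nodes. In particular, a balanced tree gives a pattern with hubs and with all $|S_t|\le K$ whenever $m\le2^K-1$.

Choose a hub $v(p,q)$ for each interval $\{p,\dots,q\}$. In analogy with the max-min formula of isotonic regression (Robertson, Wright and Dykstra, 1988), define
$$\hat\theta_t=\max_{p\le t}\ \min_{q\ge t}\ \tilde\theta_{v(p,q)}.\tag{2.1}$$
The choice $v(p,q)=p$ gives the running maximum of Hall and Müller.

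**Theorem 2.1.** *If $S$ has hubs, then the estimator (2.1) has pattern $S$, is order-preserving, and satisfies $\max_t|\hat\theta_t-\theta_t|\le D$.*

Now let the levels be all real numbers, and fix $r>0$. Intervals longer than $2r$ have no hub, so distant levels must be ordered by other means. For this we use the Nadaraya-Watson estimator with triangular kernel,
$$N_t=\sum_iw_iY_{ti},\qquad w_i=\frac{(1-X_i/h)_+}{\sum_j(1-X_j/h)_+},\tag{2.2}$$
taking equal weights if the denominator vanishes. Clip the pilot between two horizontal shifts of $N$,
$$H_s=\min\{\max(\tilde\theta_s,N_{s-r}),\,N_{s+r}\},$$
and take the upper running median of the result:
$$\hat\theta_t=\max\{y:\mu_t(y)\ge r\},\qquad \mu_t(y)=\int_{t-r}^{t+r}I(H_s\ge y)\,ds.\tag{2.3}$$
For $r=0$ put $\hat\theta_t=N_t$.

The function $H$ need not be monotone, and (2.3) appears to involve levels up to $2r$ away from $t$. The median removes both difficulties.

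**Theorem 2.2.** *Suppose $t\mapsto\tilde\theta_t$ is a right-continuous step function with finitely many jumps. Then the estimator (2.3) is a distribution function for every sample, has reach $r$, and satisfies*
$$\min(\theta_t-D,\,N_{t+r})\le\hat\theta_t\le\max(\theta_t+D,\,N_{t-r}).\tag{2.4}$$

## 3. Theoretical Properties

*3.1. Conditions and criteria.* We use the following assumptions throughout.

**(C)** The design density $f$ is fixed and Lipschitz on $[0,1]$, with $f(0)>0$. The constants $\beta>1$, $L>0$, $M>0$ and $0<b\le\min\{1,1/(4L)\}$ are fixed, and $\ell$ is the largest integer strictly less than $\beta$. Each function $F(t|\cdot)$ belongs to the class $\mathcal G$ of measurable $g:[0,1]\to[0,1]$ that satisfy, for $x,y\in[0,b]$,
$$|g'(x)|\le L,\qquad |g^{(\ell)}(x)-g^{(\ell)}(y)|\le M|x-y|^{\beta-\ell}.$$

Given a class of distributions, a set of levels of interest and a class of order-preserving estimators, we consider two criteria. The *minimax risk* is
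$$R_n=\inf_{\hat\theta}\ \sup_{F,t}\ E(\hat\theta_t-\theta_t)^2.$$
For fixed $\alpha\in(0,\frac12)$, the *minimax margin of error* $e_n$ is the infimum of those $e\ge0$ for which some estimator satisfies
$$P(\hat\theta_t>\theta_t+e)\le\alpha\quad\text{and}\quad P(\hat\theta_t<\theta_t-e)\le\alpha\qquad\text{for all }F,t.$$
Estimators may depend on $f$, $\alpha$ and the constants defining the class.

Let $\bar\Phi$ be the standard normal upper tail function, and let $\bar\Phi(z_\alpha)=\alpha$. Put
$$\nu_n=n^{-\beta/(2\beta+1)},\qquad \zeta(\delta)=\Big\{\frac{4f(0)\,n\delta^3}{3L}\Big\}^{1/2},\qquad \delta_n=\Big\{\frac{3Lz_\alpha^2}{4f(0)\,n}\Big\}^{1/3},$$
so that $\zeta(\delta_n)=z_\alpha$. Here $\nu_n$ is the usual unrestricted optimal rate (Stone, 1980).

From now on the pilot is the value at zero of the least-squares polynomial of degree $\ell$ fitted to the data with $X_i\le h_1=n^{-1/(2\beta+1)}$. It is truncated to $[0,1]$, and set to zero if the fit is not unique.

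*3.2. Which levels, and how many.* Let $Z$ take values in $\{1,\dots,m+1\}$, and consider the levels $1,\dots,m$ and all $F$ satisfying (C). As in Hall and Müller (2003), the curves $F(t|\cdot)$ are ordered but need not be separated. Write $R_n(S)$ for the minimax risk among order-preserving estimators with pattern $S$.

**Theorem 3.1.** *Assume (C). There are positive constants $c$, $C$ and $n_0$, not depending on $m$ or $S$, such that the following hold for $n\ge n_0$.*

*(a) If $S$ has hubs, then $c\nu_n^2\le R_n(S)\le C\nu_n^2$.*

*(b) If some interval has no hub, then $R_n(S)\ge c(mn)^{-2/3}$.*

*(c) If $t\in S_t$ for every $t$, then $R_n(S)\le Cn^{-2/3}$.*

For a fixed pattern in which each level consults itself, only two rates are therefore possible. When the restriction is on the number of levels consulted, we can remove the factor $m$ and identify the constant. Let $R_n(m,K)$ and $e_n(m,K)$ refer to all order-preserving estimators having some pattern with $\max_t|S_t|\le K$.

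**Theorem 3.2.** *Assume (C). As $n\to\infty$, the following hold uniformly in the positive integers $m$ and $K$.*

*(a) If $m<2^K$, then $R_n(m,K)\asymp\nu_n^2$ and $e_n(m,K)=O(\nu_n)$.*

*(b) If $m\ge2^K$, then $R_n(m,K)\asymp n^{-2/3}$ and $e_n(m,K)=\{1+o(1)\}\delta_n$.*

*The upper bounds in (a) are attained by (2.1), and those in (b) by the Nadaraya-Watson estimator (2.2).*

*3.3. How far.* Now let $Z$ be real. Fix $\lambda,\tau>0$ with $\lambda\tau\le1/16$, and consider all $F$ satisfying (C) and
$$\theta_t-\theta_s\ge\lambda(t-s)\qquad\text{for }-2\tau\le s<t\le2\tau.\tag{3.1}$$
The levels of interest are $|t|\le\tau$. Let $R_n(r)$ and $e_n(r)$ refer to order-preserving estimators of reach $r$.

**Theorem 3.3.** *Assume (C) and (3.1). As $n\to\infty$, uniformly in $0\le r\le\tau$,*
$$e_n(r)=(\delta_n-\lambda r)_++o(n^{-1/3})\tag{3.2}$$
*and, with $z=\zeta(\lambda r)$,*
$$R_n(r)\asymp\nu_n^2+n^{-2/3}(1+z)^{-11/3}\exp(-z^2/2).\tag{3.3}$$
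*For each fixed $\epsilon>0$, we also have $e_n(r)=O(\nu_n)$ when $\lambda r\ge(1+\epsilon)\delta_n$. All the upper bounds are attained by (2.3), with suitable $h$.*

To first order, then, each unit of reach lowers the margin of error by $\lambda$, until the term of order $n^{-1/3}$ is exhausted. Mean squared error is sensitive to rare large errors, and requires a slightly longer reach. Substitution in (3.3) gives the threshold.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $(\lambda r)^3=\rho L\log n/\{f(0)n\}$ with $\rho>0$ fixed. Then*
$$R_n(r)\asymp n^{-2\beta/(2\beta+1)}+n^{-2(1+\rho)/3}(\log n)^{-11/6}.$$
*In particular, $R_n(r)\asymp\nu_n^2$ if and only if $\rho\ge(\beta-1)/(2\beta+1)$.*

The lower bound in (3.2) does not rest on exceptional samples. By (5.7) below, it persists if we require only that $P(\hat\theta_s>\hat\theta_t)\to0$, uniformly over $s<t$ and over conditional distribution functions that are $L$-Lipschitz in $x$.

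## 4. Illustrations

*4.1. Small patterns.* For three levels, the pattern $S_1=\{1,2\}$, $S_2=\{2\}$, $S_3=\{2,3\}$ has hubs. Formula (2.1) gives the rate-optimal estimates
$$\min(\tilde\theta_1,\tilde\theta_2),\qquad\tilde\theta_2,\qquad\max(\tilde\theta_2,\tilde\theta_3).$$
The pattern $S_1=\{1,3\}$, $S_2=\{1,2\}$, $S_3=\{2,3\}$ uses more consultations, and each pair $s<t$ shares a level in $[s,t]$. However, no level is common to all three sets, so the best rate is $n^{-1/3}$. The pairwise condition familiar from spanners is thus insufficient.

More generally, fix $m\ge2$ and let each level consult every level except its cyclic successor. The best rate is again $n^{-1/3}$, although each estimate sees all but one of the data sets.

*4.2. Grids of thresholds.* With seven levels per estimate, a grid of 127 thresholds can be estimated at the optimal rate. On a grid of 128 thresholds, no order-preserving estimator using seven levels per estimate has an asymptotically smaller worst-case margin of error than (2.2).

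*4.3. Double-kernel estimators.* Estimators such as that of Yu and Jones (1998) also smooth in $t$. With nonrandom bandwidths and a second kernel supported on $[-h_2,h_2]$, they have reach $h_2$. One choice discussed in the literature is $h_2\asymp n^{-2/5}$; see Das and Politis (2020). By Theorem 3.3, every order-preserving modification with that reach has worst-case margin of error at least $\{1+o(1)\}\delta_n$.

## 5. Theoretical arguments

Below, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$, $m$, $K$, $S$, $r$, $t$ or $F$.

*5.1. Proof of Theorem 2.1.* Every interval appearing in (2.1) contains $t$, so its hub lies in $S_t$. Increasing $t$ enlarges the range of the maximum and shrinks the range of the minimum, which proves order preservation. Taking $q=t$ gives $\hat\theta_t\le\max_{p\le t}\tilde\theta_{v(p,t)}\le\theta_t+D$, since $v(p,t)\le t$. Taking $p=t$ gives $\hat\theta_t\ge\theta_t-D$ in the same way. ∎

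*5.2. Proof of Theorem 2.2.* The case $r=0$ is immediate, so let $r>0$. The function $H$ is right-continuous and takes finitely many values. Hence the maximum in (2.3) exists, and $\hat\theta_t\ge y$ if and only if $\mu_t(y)\ge r$.

Clipping ensures that $H_{u-r}\le N_u\le H_{u+r}$ for every $u$. For $t<t'$ it follows that
$$\mu_{t'}(y)-\mu_t(y)=\int_t^{t'}\{I(H_{u+r}\ge y)-I(H_{u-r}\ge y)\}\,du\ge0,$$
so $\hat\theta$ is nondecreasing. Since $\mu_t(y)$ is continuous in $t$, the sets $\{t:\hat\theta_t\ge y\}$ are closed, and so $\hat\theta$ is right-continuous.

Next,
$$\min_{t\le s\le t+r}H_s\le\hat\theta_t\le\max_{t-r\le s\le t}H_s.\tag{5.1}$$
The first inequality follows from the definition. If $y$ exceeds the right-hand side, then right-continuity gives $H_s<y$ on $[t-r,t+\gamma)$ for some $\gamma>0$. Thus $\mu_t(y)<r$, which proves the second.

By (5.1), $N_{t-r}\le\hat\theta_t\le N_{t+r}$, so $\hat\theta$ has limits 0 and 1. Combining (5.1) with
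$$\min(\tilde\theta_s,N_{s+r})\le H_s\le\max(\tilde\theta_s,N_{s-r})$$
and the monotonicity of $\theta$ and $N$ gives (2.4).

Finally, $\hat\theta_t$ is determined by $N_{t-r}$, $N_{t+r}$ and the values $\mu_t(y)$ for $N_{t-r}<y\le N_{t+r}$. Fix such a $y$.

- For $s\in[t-r,t)$ we have $N_{s-r}<y$, so $H_s\ge y$ if and only if $\min(\tilde\theta_s,N_{s+r})\ge y$.
- For $s\in[t,t+r]$ we have $N_{s+r}\ge y$, so $H_s\ge y$ if and only if $\max(\tilde\theta_s,N_{s-r})\ge y$.

These criteria involve only levels in $[t-r,t+r]$. ∎

*5.3. Four lemmas.* We use the nonuniform Berry-Esseen inequality of Bikelis (1966). If $V$ is a sum of independent centered variables $\xi_i$ and has variance $\sigma^2>0$, then, for an absolute constant $C$ and all $u$,
$$|P(V>u)-\bar\Phi(u/\sigma)|\le C(\sigma+|u|)^{-3}\sum_iE|\xi_i|^3.\tag{5.2}$$

For a function $g$ with values in $[\frac14,\frac34]$, define $F[g](t|x)$ to be $0$ for $t<-2\tau$, to be $g(x)+\lambda t$ for $-2\tau\le t<2\tau$, and to be $1$ for $t\ge2\tau$. This is a conditional distribution function. If $g\in\mathcal G$, it satisfies (C) and (3.1).

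The first lemma is standard. We include the argument to show that the constants do not depend on the number of levels.

**Lemma 5.1.** *Under (C), $E(D^2)\le C\nu_n^2$. In the settings of sections 3.2 and 3.3, every estimator has worst-case mean squared error at least $c\nu_n^2$.*

*Proof.* The matrix with entries $(nh_1)^{-1}\sum_i(X_i/h_1)^{j+k}I(X_i\le h_1)$, $0\le j,k\le\ell$, has expectation converging to a positive definite matrix. By Bernstein's inequality, outside a design event of probability $O(n^{-2})$, its entries are bounded and its smallest eigenvalue is at least $c$. The least-squares weights $W_i$ then satisfy $\sum|W_i|\le C$ and $\sum W_i^2\le C/(nh_1)=C\nu_n^2$. Since the weights reproduce polynomials of degree $\ell$, the conditional bias is at most $Ch_1^\beta=C\nu_n$ at every level.

Condition on the design, and let $\varepsilon_i$ be independent random signs. Then
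$$E\sup_t\Big[\sum_iW_i\{Y_{ti}-F(t|X_i)\}\Big]^2\le4E\sup_t\Big(\sum_i\varepsilon_iW_iY_{ti}\Big)^2\le16\sum_iW_i^2.$$
The first step is symmetrization. The second is Doob's inequality, applied given the $Z_i$ with the terms arranged in increasing order of $Z_i$. Truncation cannot increase the error, and it ensures $D\le1$ on the exceptional event. This proves the upper bound.

For the lower bound, take $g(x)=\frac12\pm a\nu_n\psi(x/h_1)$, where $\psi$ is smooth, supported on $[-1,1]$, and has $\psi(0)=1$. Both functions lie in $\mathcal G$ for small $a>0$. In section 3.2 use $F(t|\cdot)=g$ at all $m$ levels, and in section 3.3 use $F[g]$. The Kullback-Leibler divergence between the two sample laws is at most $Ca^2n\nu_n^2h_1=Ca^2$. For small $a$ their total variation distance is therefore at most $\frac12$. Under one of them, an error of at least $a\nu_n$ has probability at least $\frac14$. ∎

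In the next two lemmas $\zeta=\zeta(\delta)$. The bounds are uniform over $\zeta_0\le\zeta\le\log n$, for any fixed $\zeta_0>0$. Note that $\delta\asymp n^{-1/3}\zeta^{2/3}$.

**Lemma 5.2.** *Assume (C), and take $h=\delta/L$ in (2.2). Uniformly in $F$ and $t$, and for either sign,*
$$P\{\pm(N_t-\theta_t)>\delta\}\le\bar\Phi(\zeta)+o(1),\tag{5.3}$$
$$E(|N_t-\theta_t|-\delta)_+^2\le Cn^{-2/3}\zeta^{-11/3}\exp(-\zeta^2/2)+Cn^{-1}.\tag{5.4}$$

*Proof.* The sums over $i$ of $(1-X_i/h)_+$, $(X_i/h)(1-X_i/h)_+$ and $(1-X_i/h)_+^2$ have expectations $nhf(0)\{1+O(h)\}$ times $\frac12$, $\frac16$ and $\frac13$, respectively. We have $nh\ge cn^{2/3}$ and $h=o(n^{-1/4})$. By Bernstein's inequality, outside a design event of probability $O(n^{-2})$,
$$L\sum_iw_iX_i\le\frac{\delta(1+\eta)}3,\qquad \frac14\sum_iw_i^2\le\sigma_0^2,\qquad\max_iw_i\le C\sigma_0^2,$$
where $\eta=Cn^{-1/4}$ and $\sigma_0=2\delta(1+\eta)/(3\zeta)$. The exceptional event contributes $O(n^{-2})$ to (5.3) and (5.4).

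Condition on a design satisfying these bounds. The first bounds the absolute bias of $N_t$, and the second bounds the variance of its centered version $V$. The absolute third moments of the summands of $V$ total at most $C\sigma_0^4$. By (5.2), or trivially if the variance is zero,
$$P(\pm V>u)\le\bar\Phi(u/\sigma_0)+C\sigma_0^4u^{-3},\qquad u>0.$$
Put $y=\delta(2-\eta)/3$, so that $y/\sigma_0=\zeta\{1+O(\eta)\}$. Taking $u=y$ proves (5.3).

Let $\phi$ be the standard normal density. For $x>0$ we have $\int_0^\infty v^2\phi(x+v)\,dv\le2x^{-3}\phi(x)$. Integrating the tail bound against $2(u-y)\,du$ over $u>y$ therefore gives
$$E(|V|-y)_+^2\le4\sigma_0^2(y/\sigma_0)^{-3}\phi(y/\sigma_0)+C\sigma_0^4/y.$$
Since $\sigma_0^2\asymp n^{-2/3}\zeta^{-2/3}$, $\zeta^2\eta\to0$ and $\sigma_0^4/y=O(n^{-1})$, this proves (5.4). ∎

Write $\bar x=\min(x,b)$, and define
$$g^\pm(x)=\tfrac12\pm(\delta-L\bar x),\qquad g^\vee=\max(g^+,g^-).$$
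The functions $g^\pm$ lie in $\mathcal G$. The function $g^\vee$ dominates $g^+$ everywhere, yet the next lemma shows that it is hard to distinguish from $g^-$.

**Lemma 5.3.** *Let $0\le p_2\le2\delta$. Consider $n$ independent observations, each consisting of $X\sim f$ and a response that falls in three cells with conditional probabilities $g(X)$, $p_2$ and $1-g(X)-p_2$. Suppose the conditional law within each cell does not depend on $g$. Let $Q^-$ and $Q^\vee$ be the sample laws for $g=g^-$ and $g=g^\vee$. Then every event $\mathcal E$ satisfies*
$$Q^-(\mathcal E)+Q^\vee(\mathcal E^c)\ge2\bar\Phi(\zeta)-C\delta.$$

*Proof.* By the Neyman-Pearson lemma, the left side is at least $Q^-(\Lambda>0)+Q^\vee(\Lambda\le0)$, where $\Lambda=\log(dQ^\vee/dQ^-)$. Put $\Delta(x)=g^\vee(x)-g^-(x)=2(\delta-Lx)_+$. Then
$$nE\{\Delta(X)^2\}=\zeta^2\{1+O(\delta)\}.$$
Where $\Delta>0$, both $p_1=g^-$ and $p_3=1-g^--p_2$ equal $\frac12+O(\delta)$. Each summand of $\Lambda$ is $\log(1+\Delta/p_1)$, $0$ or $\log(1-\Delta/p_3)$, and so is bounded by $C\delta$.

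By Taylor expansion, the conditional mean of a summand given $X$ is $-2\Delta^2\{1+O(\delta)\}$ under $Q^-$ and $2\Delta^2\{1+O(\delta)\}$ under $Q^\vee$. Its conditional second moment is $4\Delta^2\{1+O(\delta)\}$ under both. Thus $\Lambda$ has mean $\mp2\zeta^2\{1+O(\delta)\}$ and standard deviation $2\zeta\{1+O(\delta)\}$. By (5.2), each of the two probabilities equals
$$\bar\Phi[\zeta\{1+O(\delta)\}]+O(\delta/\zeta)=\bar\Phi(\zeta)+O(\delta).\qquad∎$$

The last lemma uses order within each sample to compare estimates from different samples.

**Lemma 5.4.** *Let $\hat\theta$ be order-preserving with pattern $S$ on $\{1,\dots,m\}$. Let $\mathbf Y^{(s)},\dots,\mathbf Y^{(t+1)}$ be samples with a common design. Suppose that, for $s\le u\le t$, the samples $\mathbf Y^{(u)}$ and $\mathbf Y^{(u+1)}$ agree at all levels in $S_u$. Then $\hat\theta_s(\mathbf Y^{(s)})\le\hat\theta_t(\mathbf Y^{(t+1)})$.*

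*Proof.* We have $\hat\theta_u(\mathbf Y^{(u)})=\hat\theta_u(\mathbf Y^{(u+1)})$ for $s\le u\le t$. When $u<t$, this is at most $\hat\theta_{u+1}(\mathbf Y^{(u+1)})$. ∎

To apply Lemma 5.4, we generate samples from different distributions $F$ on one probability space. We put $Y_{vi}=I\{U_i\le F(v|X_i)\}$, where the $U_i$ are independent uniform variables, independent of the design. Two such samples agree at every level at which their distribution functions agree.

*5.4. Proof of Theorem 3.1.* Part (a) follows from Theorem 2.1 and Lemma 5.1. Part (c) follows from (5.4) with $\zeta=1$.

For (b), let $I=\{s,\dots,t\}$ have no hub. For each $v\in I$ choose $\pi(v)\in I$ with $v\notin S_{\pi(v)}$. Put $\delta=a(mn)^{-1/3}$, where $0<a\le\frac18$, and let $A=\{x:L\bar x<2m\delta\}$. The length of $A$ is at most $2m\delta/(Lb)$, so $P(X\in A)\le Cm\delta$.

For a vector of signs $\omega=(\omega_v)_{v\in I}$, define
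$$F_\omega(v|x)=\tfrac12+(v-s)\frac{L\bar x}m+\omega_v\,\delta\,I(x\notin A),\qquad v\in I,$$
with value 0 for $v<s$ and 1 for $v>t$. The displayed values lie in $[\frac38,\frac78]$. By the definition of $A$ they are nondecreasing in $v$, whatever the signs. Hence each $F_\omega$ is a conditional distribution function.

For $s\le u\le t+1$, generate $\mathbf Y^{(u)}$ using $\omega_v=-1$ if $\pi(v)<u$, and $\omega_v=1$ otherwise. Passing from $u$ to $u+1$ changes only the levels $v$ with $\pi(v)=u$, and none of these lies in $S_u$. The first sample has all signs positive and the last has all signs negative. Denoting their laws by $P_+$ and $P_-$, Lemma 5.4 gives
$$P_+(\hat\theta_s<\tfrac12)+P_-(\hat\theta_t\ge\tfrac12)\ge1.\tag{5.5}$$

Now delete the factor $I(x\notin A)$ from these two distributions. The resulting distributions satisfy (C), with $\theta_v=\frac12+\delta$ and $\theta_v=\frac12-\delta$ on $I$, respectively. The deletion affects only $x\in A$. There it moves mass $\delta$ between the values $Z=s$ and $Z=t+1$, each of which has conditional probability at least $\frac18$.

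The Kullback-Leibler divergence between the sample laws before and after deletion is thus at most $Cn\delta^2P(X\in A)\le Ca^3$. For small $a$, Pinsker's inequality shows that each probability in (5.5) changes by at most $\frac14$. Under one of the new distributions, an error of at least $\delta$ therefore has probability at least $\frac14$. Hence $R_n(S)\ge\delta^2/4$. ∎

*5.5. Proof of Theorem 3.2.* For (a), apply Theorem 2.1 to a balanced tree, and use Lemma 5.1 and Markov's inequality. The upper bounds in (b) follow from Lemma 5.2 with $\delta=(1+\epsilon)\delta_n$, for arbitrary $\epsilon>0$.

For the lower bounds in (b), fix a pattern with all $|S_u|\le K$. Given an interval $I=\{s,\dots,t\}$, define $k_{s-1}=t$ and
$$k_u=\max\big(\{s-1\}\cup\{v\in S_u:s\le v\le k_{u-1}\}\big),\qquad s\le u\le t.$$
Call $I$ *free* if $k_t=s-1$. If $I$ is not free, then $k_s\ge\dots\ge k_t$ and $k_u\in S_u\cap I$ for every $u\in I$.

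We claim that some interval is free. Suppose not. We show by induction on $j\ge0$ that every interval $I$ with $|I|\ge2^j$ contains a level $u$ with $|S_u\cap I|\ge j+1$. For $j=0$ this holds because $k_s\in S_s\cap I$.

For $j\ge1$, let $v$ be the largest element of $I$ with $k_v\ge v$. It exists because $k_s\ge s$. Put $I_1=\{s,\dots,v-1\}$ and $I_2=\{v+1,\dots,t\}$. For $u\in I_1$ we have $k_u\ge k_v\ge v$, and for $u\in I_2$ we have $k_u\le k_{v+1}\le v$. In either case $k_u$ lies outside the part containing $u$.

One of the parts has at least $2^{j-1}$ elements. By induction, some $u$ in that part consults at least $j$ of its levels, and $u$ also consults $k_u$. This completes the induction. Taking $j=K$ and $I=\{1,\dots,m\}$ contradicts $|S_u|\le K$, and proves the claim.

Let $I=\{s,\dots,t\}$ be free. For $s\le u\le t+1$, generate $\mathbf Y^{(u)}$ from
$$F(v|\cdot)=\begin{cases}0,&v<s,\\ g^+,&s\le v\le k_{u-1},\\ g^\vee,&k_{u-1}<v\le t,\\ 1,&v>t.\end{cases}$$
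This is nondecreasing in $v$ because $g^+\le g^\vee$. The samples $\mathbf Y^{(u)}$ and $\mathbf Y^{(u+1)}$ differ only at levels in $(k_u,k_{u-1}]$, none of which belongs to $S_u$.

Let $P^+$, $P^-$ and $P^\vee$ be the sample laws when $g^+$, $g^-$ or $g^\vee$ is used throughout $I$. The first sample has law $P^+$ and the last has law $P^\vee$. Lemma 5.4 gives $P^+(\hat\theta_s<\frac12)\ge P^\vee(\hat\theta_t<\frac12)$. By Lemma 5.3 with $p_2=0$,
$$P^+(\hat\theta_s<\tfrac12)+P^-(\hat\theta_t\ge\tfrac12)\ge2\bar\Phi\{\zeta(\delta)\}-C\delta.$$
Both distributions on the left satisfy (C), and each event entails a one-sided error of at least $\delta$. For $\delta=(1-\epsilon)\delta_n$ with $0<\epsilon<1$, the right side eventually exceeds $2\alpha$. Hence $e_n(m,K)\ge\delta$ and $R_n(m,K)\ge\alpha\delta^2$. ∎

*5.6. Proof of Theorem 3.3.* We begin with the upper bounds. For $|t|\le\tau$ and $r\le\tau$, (2.4) and (3.1) give
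$$\begin{aligned}\hat\theta_t-\theta_t&\le\max(D,\ N_{t-r}-\theta_{t-r}-\lambda r),\\ \theta_t-\hat\theta_t&\le\max(D,\ \theta_{t+r}-N_{t+r}-\lambda r).\end{aligned}\tag{5.6}$$
Take $\delta=(1+\epsilon)\delta_n$ and $h=\delta/L$. By Lemma 5.1 and (5.3), each one-sided error exceeds $\max(\delta-\lambda r,B\nu_n)$ with probability at most
$$CB^{-2}+\bar\Phi\{(1+\epsilon)^{3/2}z_\alpha\}+o(1).$$
This is less than $\alpha$ for a large constant $B=B(\epsilon)$. Since $\nu_n=o(n^{-1/3})$, we obtain the upper bound in (3.2). We also obtain $e_n(r)=O(\nu_n)$ when $\lambda r\ge(1+\epsilon)\delta_n$.

Next suppose $1\le z\le(\log n)^{1/2}$, and take $h=\lambda r/L$. Then (5.6), Lemma 5.1 and (5.4) give the upper bound in (3.3), because $n^{-1}=o(\nu_n^2)$.

For the lower bounds, take $\delta>\lambda r$ in the range covered by Lemma 5.3. Let $P^+$, $P^-$ and $P^\vee$ now be the sample laws under $F[g^+]$, $F[g^-]$ and $F[g^\vee]$. Let $P^*$ be the sample law under the conditional distribution function that equals $F[g^+]$ for $t<0$ and $F[g^\vee]$ for $t\ge0$.

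Put $t_0=-r-\gamma$ and $t_1=r$, with $\gamma>0$ small. Both levels lie in $[-\tau,\tau]$ for large $n$. An estimator of reach $r$ consults only negative levels at $t_0$, and only levels in $[0,2r]$ at $t_1$. Thus $\hat\theta_{t_0}$ has the same law under $P^*$ as under $P^+$, and $\hat\theta_{t_1}$ has the same law under $P^*$ as under $P^\vee$. Consequently,
$$P^+(\hat\theta_{t_0}<\tfrac12)+P^*(\hat\theta_{t_0}>\hat\theta_{t_1})\ge P^\vee(\hat\theta_{t_1}<\tfrac12).$$

At $t_1$ the estimator sees whether $Z\le0$, $0<Z\le2r$ or $Z>2r$, and in the middle case it sees $Z$ itself. Under both $P^-$ and $P^\vee$, the middle cell has conditional probability $2\lambda r\le2\delta$, and $Z$ is uniform within it. Lemma 5.3 therefore gives
$$P^+(\hat\theta_{t_0}<\tfrac12)+P^-(\hat\theta_{t_1}\ge\tfrac12)+P^*(\hat\theta_{t_0}>\hat\theta_{t_1})\ge2\bar\Phi\{\zeta(\delta)\}-C\delta.\tag{5.7}$$
The third term vanishes for order-preserving estimators.

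Under $P^+$ we have $\theta_{t_0}=\frac12+\delta-\lambda r-\lambda\gamma$, and under $P^-$ we have $\theta_{t_1}=\frac12-\delta+\lambda r$. Each of the first two events thus entails a one-sided error of at least $\delta-\lambda r-\lambda\gamma$. Taking $\delta=(1-\epsilon)\delta_n$ and letting $\gamma\downarrow0$ gives
$$e_n(r)\ge(1-\epsilon)\delta_n-\lambda r$$
whenever the right side is positive. This completes the proof of (3.2).

In the same way, (5.7) gives
$$R_n(r)\ge(\delta-\lambda r)^2\big[\bar\Phi\{\zeta(\delta)\}-C\delta\big].$$
For $1\le z\le(\log n)^{1/2}$ choose $\delta=\lambda r(1+z^{-2})$. Then $\zeta(\delta)^2=z^2(1+z^{-2})^3\le z^2+7$, and
$$\bar\Phi\{\zeta(\delta)\}\ge cz^{-1}\exp(-z^2/2),\qquad(\delta-\lambda r)^2\asymp n^{-2/3}z^{-8/3},\qquad(\delta-\lambda r)^2\delta=O(n^{-1}).$$
Hence
$$R_n(r)\ge cn^{-2/3}z^{-11/3}\exp(-z^2/2)-Cn^{-1}.$$
Together with the bound $R_n(r)\ge c\nu_n^2$ from Lemma 5.1, this proves (3.3) in the stated range of $z$.

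The remaining cases follow because $R_n(r)$ is nonincreasing in $r$. For $z<1$, the risk is at least its value at $z=1$, which is of order $n^{-2/3}$. The estimator (2.2) attains that order with reach zero. For $z>(\log n)^{1/2}$, the risk lies between $c\nu_n^2$ and its value at $z=(\log n)^{1/2}$. That value is $O(\nu_n^2)$, since the second term in (3.3) is at most $n^{-7/6}$ for $z\ge(\log n)^{1/2}$. ∎

## 6. Concluding remarks

At an endpoint, nonlinearity alone cannot reconcile order preservation with the optimal rate. The estimator must borrow from other levels. When the curves may touch, the borrowing must follow a search tree. When they separate at a linear rate, a short window suffices, and its required width is governed by the error of the Nadaraya-Watson estimator rather than that of the more accurate pilot.

Our bounds concern a scalar covariate, errors assessed level by level, and patterns specified in advance. The bandwidths that attain them use the constants of the model. We have not determined what is gained by choosing the levels sequentially from the data, or whether the threshold in Corollary 3.4 can be attained without knowing $L/\lambda$.
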